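# Tight Bounds for Regret Ratio Minimization in Multi-Objective Monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret ratio minimization (RRM) asks for $k$ feasible sets that together approximate every nonnegative combination of $d$ submodular objectives. Wang, Zheng, and Meng (2023) bounded the maximum regret ratio (MRR) by $1-\alpha+O((k-d)^{-2/(d-1)})$, given an $\alpha$-approximation for one objective. We show that for monotone objectives under a matroid constraint, the additive term can be made exponentially small while $\alpha$ keeps its optimal value $1-1/e$. Our polynomial-time algorithm BOX-RRM attains MRR $1/e+O(\exp(-\Omega(k^{1/(d-1)})))$, with constants independent of $d$. We prove that the exponent is optimal up to an absolute constant unless NP = RP. The same rate holds with any fixed number of additional knapsack constraints, and we also determine how the rate depends on curvature. For arbitrary constraints, we prove that the earlier polynomial rate cannot be improved.

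## Introduction

Coverage, influence, and summary quality all exhibit diminishing returns, so many selection tasks amount to maximizing a submodular function over a family $\mathcal I$ of feasible sets. For one monotone function and a matroid constraint, the best polynomial-time approximation factor is $1-1/e$ (Feige 1998; Călinescu et al. 2011).

Applications often have several objectives $f_1,\dots,f_d$, such as the coverage of $d$ population groups, and users disagree about their relative importance. Soma and Yoshida (2017) proposed to offer a list of $k$ solutions, from which a user with weights $w$ picks the best one for $f_w=\sum_iw_if_i$. The list is judged by its *maximum regret ratio* (MRR), the largest relative loss of any user. Minimizing this quantity is the *regret ratio minimization* (RRM) problem.

Given an $\alpha$-approximation oracle for a single objective, Feng and Qian (2021) obtained MRR $1-\alpha+O((k-d)^{-1/(d-1)})$ for fixed $d$. The HS-RRM algorithm of Wang, Zheng, and Meng (2023) improved this to $1-\alpha+O((k-d)^{-2/(d-1)})$, which is the best bound we know of. They also constructed instances with MRR $\Omega(k^{-2/(d-1)})$. That lower bound concerns the MRR itself rather than its excess over $1-\alpha$. When $\alpha<1$, it therefore leaves open how quickly the MRR can approach $1-\alpha$.

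### Our Results

We determine this rate for monotone objectives. Throughout, let
$$\kappa=k^{1/(d-1)}.$$
We state the results for objectives of curvature at most $c\in(0,1]$. The case $c=1$ covers all nonnegative monotone submodular functions. Under a matroid constraint, the optimal single-objective factor is $1-c/e$ (Sviridenko, Vondrák, and Ward 2017), so HS-RRM guarantees $c/e+O(\kappa^{-2})$ for fixed $d$ and large $k$.

- **Matroids (Theorem 1).** BOX-RRM attains MRR at most $c/e+6\exp(-c\kappa/300)$ in time polynomial in $n$, $d$, and $k$, where $n$ is the size of the ground set. The additive term disappears once $\kappa\ge 300c^{-1}\ln(300n/c)$.
- **Knapsacks (Theorem 2).** Under a matroid and a fixed number of knapsack constraints, it attains $1/e+6\exp(-\kappa/700)$ in polynomial time for fixed $d$ and $k$.
- **Matching hardness (Theorem 3).** Unless NP = RP, no polynomial-time algorithm guarantees $c/e+\frac{c^2}{50\kappa}\exp(-40c\kappa)$, even for weighted coverage under a cardinality constraint.
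- **Arbitrary constraints (Theorem 4).** For some constraints that admit a $(1-1/e)$-approximation oracle, an excess of $\Omega(\kappa^{-2}/d)$ is unavoidable under the same assumption.

For $c=1$, the optimal excess over $1/e$ under a matroid constraint thus lies between $\exp(-44\kappa)$ and $6\exp(-\kappa/300)$, for every $d\ge2$ and $k\ge1$. In general, for $\epsilon$ small enough in terms of $c$, an efficient algorithm needs
$$k=\big(\Theta(c^{-1}\log(1/\epsilon))\big)^{d-1}$$
solutions to guarantee MRR $c/e+\epsilon$. The previous bound used $O(\epsilon^{-(d-1)/2})$ solutions.

Our assumptions are narrower than those of HS-RRM, which also allows non-monotone objectives and arbitrary constraints. Theorem 4 shows that some restriction is necessary for any improvement of the rate.

### Additional Related Work

Lists with small MRR are also known as convex approximation sets. They are often built from multiplicative grids of weights (Diakonikolas and Yannakakis 2008; Helfrich, Ruzika, and Thielen 2023). In such constructions the grid ratio tends to $1$ with the error, whereas ours does not depend on the error. Chekuri, Vondrák, and Zenklusen (2009) computed $(1-1/e-\epsilon)$-approximate Pareto sets of polynomial size for a fixed number of monotone submodular objectives. Chen et al. (2017) used no-regret learning to find a distribution that approximately maximizes the worst of several objectives.

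We borrow several ideas from single-objective maximization. The exponential weighting in Lemma 3 comes from continuous greedy (Călinescu et al. 2011) and non-oblivious local search (Filmus and Ward 2014; Zhang et al. 2022). Feldman, Naor, and Schwartz (2011) ran such a process beyond time $1$. Splitting off a modular part follows Sviridenko, Vondrák, and Ward (2017). The enumeration and rounding for knapsacks follow Kulik, Shachnai, and Tamir (2009) and Chekuri, Vondrák, and Zenklusen (2009).

## Preliminaries

Let $V=[n]$ and $d\ge2$. The objectives $f_1,\dots,f_d:2^V\to\mathbb R_+$ are monotone and submodular, and hence subadditive. They are given by value oracles, and matroids are given by independence oracles. Running times count oracle calls and arithmetic operations.

Write $f(X)=(f_1(X),\dots,f_d(X))$, $f_w(X)=\langle w,f(X)\rangle$, and $\mathrm{OPT}(w)=\max_{X\in\mathcal I}f_w(X)$. The function $\mathrm{OPT}$ is convex, monotone, and positively homogeneous on $\mathbb R^d_+$.

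**Definition 1 (Regret Ratio Minimization).** *Given $k\ge1$, find $\mathcal S\subseteq\mathcal I$ with $|\mathcal S|\le k$ that minimizes*
$$mrr(\mathcal S)=\max_{w\in\mathbb R^d_+\setminus\{0\}}\Big(1-\frac{\max_{X\in\mathcal S}f_w(X)}{\mathrm{OPT}(w)}\Big).$$

All our constraints are closed under taking subsets, so we may assume that every singleton is feasible. We also assume that each objective has a positive optimum, since an objective that vanishes can be replaced by a copy of another. Rescaling the objectives does not change the MRR. We call $\mathcal S$ *$\beta$-good* for a set of weights if $\max_{X\in\mathcal S}f_v(X)\ge\beta\,\mathrm{OPT}(v)$ for every $v$ in that set.

A function $g$ has *curvature at most $c$* if $g(X\cup\{u\})-g(X)\ge(1-c)g(\{u\})$ whenever $u\notin X$.

Let $g$ be nonnegative, monotone, and submodular. Its multilinear extension $F_g$ is monotone and is concave along nonnegative directions. For $x\in\mathbb R^n_+$, let $R(x)$ contain each $u$ independently with probability $1-e^{-x_u}$, and put $H_g(x)=\mathbb E\,g(R(x))$. Then $H_g\le F_g$ on $[0,1]^n$, and $\partial_uH_g(x)=\mathbb E[g(R(x)\cup\{u\})-g(R(x))]$. Submodularity and monotonicity give
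$$H_g(x)+\langle\nabla H_g(x),\mathbf 1_Y\rangle\ge\mathbb E\,g(R(x)\cup Y)\ge g(Y)\qquad\text{for all }Y\subseteq V.\tag{1}$$

We use three known results.

**Fact 1 (swap rounding; Chekuri, Vondrák, and Zenklusen 2009, Theorems 1.1 and 1.4).** *Given $x$ in a matroid polytope, one can sample in polynomial time an independent set $X$ such that $\Pr[u\in X]=x_u$, $\Pr[u,u'\in X]\le x_ux_{u'}$ for $u\ne u'$, and $\mathbb E\,g(X)\ge F_g(x)$ for every monotone submodular $g$.*

**Fact 2 (online conditional gradient; Hazan and Kale 2012; Hazan 2016, Chapter 7).** *Let $Q$ be a polytope. There is a deterministic learner that chooses $q_t\in Q$ before seeing the linear payoff $\Gamma_t$ and makes one linear optimization over $Q$ per round. If all payoffs have Euclidean norm at most a known bound $\Lambda$, then*
$$\max_{q\in Q}\sum_{t=1}^T\big(\Gamma_t(q)-\Gamma_t(q_t)\big)=O\big(\Lambda\operatorname{diam}(Q)\,T^{3/4}\big).$$

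**Fact 3 (Feige 1998, proof of Theorem 5.3).** *Fix $\eta>0$. Given an integer $r$ and a family of subsets of a universe $U$, each of size $|U|/r$, it is NP-hard to distinguish the following cases. YES: some $r$ sets cover $U$. NO: any $r$ sets cover at most a fraction $1-1/e+\eta$ of $U$.*

We also need a $\frac12$-approximation oracle for one objective. For a matroid, the greedy algorithm suffices (Fisher, Nemhauser, and Wolsey 1978). With a fixed number of additional knapsacks, we use Chekuri, Vondrák, and Zenklusen (2009, Theorem 5.1), repeated to make its failure probability as small as required.

## The BOX-RRM Algorithm

We first describe the algorithm, then prove its guarantees and the lower bounds.

### Algorithm Description

For a positive vector $w$ and a ratio $\rho\in(1,9/8]$, define the *box* $B(w)=\{v:w\le v\le\rho w\}$. BOX-RRM normalizes the objectives, covers the relevant weight directions by boxes, and computes $d$ solutions per box. To reduce the error, it extends the cover toward more unbalanced weights and keeps $\rho$ fixed.

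Within a box, the algorithm uses a finite index set $A$. Each $a\in A$ carries a corner $v_a$ of the box and a polytope $P_a\subseteq[0,1]^n$ containing $0$. A *state* consists of a probability vector $\mu$ on $A$ and points $y_a\in P_a$. For a state we write
$$\bar v=\sum_a\mu_av_a,\qquad x=\sum_a\mu_ay_a.$$
We encode the state as $q=(\mu_a,\mu_ay_a)_{a\in A}$, and decode with $y_a=0$ when $\mu_a=0$. The encodings form a polytope $Q$, namely the convex hull of those with $\mu$ supported on one index. Linear optimization over $Q$ thus reduces to linear optimization over each $P_a$.

A *sampler* maps a state to a random feasible set $X$ and random affine functions $\widehat\Phi_a:\mathbb R^n\to\mathbb R$, one for each $a\in A$. Informally, $\widehat\Phi_a(y)$ estimates the value owed to a user with weights $v_a$ whose optimum is $y$. The learner shifts probability toward users who receive less than they are owed. The index sets and samplers are specified in Lemmas 4 and 5.

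**Algorithm 1: BOX-RRM**

**Input:** objectives $f_1,\dots,f_d$; constraint $\mathcal I$; integer $k$ with $\kappa\ge33$
**Parameters:** ratio $\rho$; number of rounds $T$; a sampler; a $\frac12$-approximation oracle
**Output:** $\mathcal S\subseteq\mathcal I$ with $|\mathcal S|\le k$

1. Call the oracle on each $f_i$, and let $h$ be the average objective vector of the $d$ returned sets.
2. While the oracle's solution $X$ for the weights $(1/h_i)_i$ has $\sum_if_i(X)/h_i>2d$, set $h\leftarrow(2dh+f(X))/(2d+1)$.
3. Replace each $f_i$ by $f_i/h_i$.
4. Set $\mathcal S=\emptyset$, $L=\lfloor\kappa/33\rfloor$, and $J=\{j\in\mathbb Z_{\ge0}^d:\min_ij_i=0,\ \sum_ij_i\le dL\}$.
5. For each $j\in J$, process the box $B(w)$ with $w=(\rho^{j_i})_i$ as follows.
   - For $t=1,\dots,T$, obtain a state $q_t$ from the learner of Fact 2 and sample $X_t$ and $(\widehat\Phi_{t,a})_a$ at that state. Give the learner the payoff
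   $$\Gamma_t(q)=\sum_a\mu_a\big(\widehat\Phi_{t,a}(y_a)-f_{v_a}(X_t)\big),$$
   which is linear in $q$.
   - Let $z=\frac1T\sum_tf(X_t)$. Add to $\mathcal S$ at most $d$ of the sets $X_t$ such that a convex combination of their objective vectors dominates $z$.
6. Return $\mathcal S$.

To make the selection in Step 5, maximize $\sum_t\pi_tf_d(X_t)$ over $\pi\ge0$ subject to $\sum_t\pi_t=1$ and $\sum_t\pi_tf_i(X_t)=z_i$ for $i<d$. The uniform vector is feasible, and a basic optimal solution has at most $d$ nonzero entries.

### Theoretical Analysis

We first reduce the problem to a single box.

**Lemma 1.** *Step 2 makes $O(d\log d)$ updates, and the output has at most $k$ sets. If the output is $\beta$-good for every box of Step 5, where $\beta\in[0,1]$, then $mrr(\mathcal S)\le1-\beta+5\rho^{-L}$.*

*Proof.* The vector $h$ is always a convex combination of feasible objective vectors, so $h_i\le\max_{X\in\mathcal I}f_i(X)$. Initially $h_i$ is at least $1/(2d)$ times this maximum. An update multiplies $\prod_ih_i$ by
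$$\Big(1+\frac1{2d}\Big)^{-d}\prod_i\Big(1+\frac{f_i(X)}{2dh_i}\Big)\ge\frac2{\sqrt e}>1.$$
The product can grow by a factor of at most $(2d)^d$, which bounds the number of updates. After Step 3 we have
$$\mathrm{OPT}(w)\ge\|w\|_1\ \text{ for all }w\ge0,\qquad\mathrm{OPT}(\mathbf 1)\le4d.\tag{2}$$

Since $L\ge1$ and $d^2\le4^{d-1}$, the output size is at most
$$d|J|\le d^2\binom{dL+d-1}{d-1}\le\big(4e(2L+1)\big)^{d-1}\le(33L)^{d-1}\le k.$$

Take any weight vector $w$, scaled so that $\|w\|_1=d$. Put $\epsilon=\rho^{-L}$, $w^+=(1-\epsilon)w+\epsilon\mathbf 1$, and $v=w^+/\min_iw_i^+$. The coordinates of $v$ have minimum $1$ and mean at most $\rho^L$. By the AM–GM inequality, $\sum_i\log_\rho v_i\le dL$. Hence $v$ lies in the box indexed by $(\lfloor\log_\rho v_i\rfloor)_i\in J$.

Some $X\in\mathcal S$ therefore satisfies $f_{w^+}(X)\ge\beta\,\mathrm{OPT}(w^+)\ge\beta(1-\epsilon)\mathrm{OPT}(w)$. By (2),
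$$f_w(X)\ge f_{w^+}(X)-4\epsilon d\ge(\beta-5\epsilon)\mathrm{OPT}(w).\qquad\square$$

Now fix a box $B(w)$ and put $M=\max_uf_w(\{u\})$. For every $v\in B(w)$ we have $M\le\mathrm{OPT}(v)$ and $f_v(V)\le\rho nM$. The next lemma states what a sampler must provide.

**Lemma 2.** *Suppose that the coefficients of every $\widehat\Phi_a$ are $O(nM)$ in absolute value. Suppose also that there are numbers $\Delta,\beta_a$ and points $y_a^*\in P_a$, independent of the state, such that at every state*
$$\mathbb E\,\widehat\Phi_a(y_a^*)\ge\beta_a\ \text{ for all }a,\qquad\mathbb E\,f_{\bar v}(X)\ge\sum_a\mu_a\mathbb E\,\widehat\Phi_a(y_a)-\Delta.\tag{3}$$
*Then for $\lambda,\delta\in(0,1)$ and some $T=\mathrm{poly}(n,|A|,1/\lambda,\log(1/\delta))$, with probability at least $1-\delta$,*
$$\langle v_a,z\rangle\ge\beta_a-\Delta-\lambda M\qquad\text{for all }a.$$
*Moreover, if $\beta\ge0$ and $\langle v,z\rangle\ge\beta\,\mathrm{OPT}(v)$ at every corner $v$, then the retained sets are $\beta$-good for $B(w)$.*

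*Proof.* The polytope $Q$ has diameter $O(\sqrt n)$. Each $\Gamma_t$ has norm $O(nM\sqrt{n|A|})$ and has absolute value $O(n^2M)$ on $Q$.

Fix $a$, and let $q^*$ be the state with $\mu_a=1$ and $y_a=y_a^*$. With $\xi_t=\widehat\Phi_{t,a}(y_a^*)-\Gamma_t(q_t)$, we have
$$f_{v_a}(X_t)=\xi_t-\big(\Gamma_t(q^*)-\Gamma_t(q_t)\big).$$
By (3), the expectation of $\xi_t$ given the earlier rounds is at least $\beta_a-\Delta$. Also $|\xi_t|=O(n^2M)$. Average over $t$, and apply Azuma's inequality to the first term and Fact 2 to the second. With probability at least $1-\delta/|A|$,
$$\langle v_a,z\rangle\ge\beta_a-\Delta-O(n^2M)\Big(\sqrt{\log(2|A|/\delta)/T}+\sqrt{|A|}\,T^{-1/4}\Big).$$
Choosing $T$ large enough and taking a union bound proves the first claim.

The function $v\mapsto\langle v,z\rangle-\beta\,\mathrm{OPT}(v)$ is concave. If it is nonnegative at the corners, it is nonnegative on the box. The second claim follows because a convex combination of the retained objective vectors dominates $z$. $\square$

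The affine functions come from the following construction. The analysis of continuous greedy gives more credit to elements added late. We let each objective reach the same fractional point along its own path, on which users who value that objective highly are served later.

**Lemma 3.** *Let $g_1,\dots,g_d$ be nonnegative, monotone, and submodular, write $g_v=\sum_iv_ig_i$, and let $\tau\in[1,5/4]$. Let $\mu$ be a probability vector on a finite set $A$, let $y_a\in[0,1]^n$, and put $x=\sum_a\mu_ay_a$. Suppose that the vectors $\tilde v_a$ have mean $\sum_a\mu_a\tilde v_a=\bar v>0$ and satisfy $|\tilde v_{a,i}-\bar v_i|\le\bar v_i/5$ for all $a,i$. Then there are affine functions $\Phi_a$ such that*
$$\Phi_a(\mathbf 1_Y)\ge(1-e^{-\tau})\,g_{\tilde v_a}(Y)\qquad\text{for all }Y\subseteq V,\tag{4}$$
$$\sum_a\mu_a\Phi_a(y_a)=H_{g_{\bar v}}(\tau x)-e^{-\tau}g_{\bar v}(\emptyset).\tag{5}$$
*Unbiased estimates of these functions, with coefficients in $[0,3g_{\bar v}(V)]$, can be sampled in polynomial time.*

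*Proof.* Let $\phi(s)=-1$ for $s<\tau/2$ and $\phi(s)=1$ otherwise. Then $\int_0^\tau\phi=0$ and
$$\int_0^\tau e^{s-\tau}\phi(s)\,ds=(1-e^{-\tau/2})^2=(1-e^{-\tau})\tanh(\tau/4).$$
Define the rates
$$\nu_{a,i}(s)=1+\Big(\frac{\tilde v_{a,i}}{\bar v_i}-1\Big)\frac{\phi(s)}{\tanh(\tau/4)}.$$
They lie in $[0,2]$ because $\tanh(1/4)>1/5$. They also satisfy
$$\sum_a\mu_a\nu_{a,i}(s)=1,\qquad\int_0^\tau\nu_{a,i}=\tau,\qquad\bar v_i\int_0^\tau e^{s-\tau}\nu_{a,i}(s)\,ds=(1-e^{-\tau})\tilde v_{a,i}.\tag{6}$$
For each $i$, the path $\gamma_i(s)=\sum_a\mu_ay_a\int_0^s\nu_{a,i}$ therefore runs from $0$ to $\tau x$. Set
$$\Phi_a(y)=\sum_i\bar v_i\int_0^\tau e^{s-\tau}\nu_{a,i}(s)\Big[H_{g_i}(\gamma_i(s))+\big\langle\nabla H_{g_i}(\gamma_i(s)),y\big\rangle\Big]ds.$$
Inequality (4) follows from (1) and the third identity in (6). Using the first identity and $\gamma_i'=\sum_a\mu_a\nu_{a,i}y_a$, we obtain
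$$\sum_a\mu_a\Phi_a(y_a)=\sum_i\bar v_i\int_0^\tau\frac{d}{ds}\Big(e^{s-\tau}H_{g_i}(\gamma_i(s))\Big)ds,$$
which is (5).

To sample, draw $s$ uniformly from $[0,\tau]$ and draw $R_i\sim R(\gamma_i(s))$. Replace the integral by $\tau$ times its integrand, $H_{g_i}$ by $g_i(R_i)$, and $\partial_uH_{g_i}$ by $g_i(R_i\cup\{u\})-g_i(R_i)$. Each resulting coefficient lies in $[0,2\tau g_{\bar v}(V)]$. $\square$

We can now solve a box under a matroid constraint.

**Lemma 4.** *Let $\mathcal I$ be a matroid, let the objectives have curvature at most $c\in(0,1]$, and let $\rho=1+c/8$. There is a sampler for which, with probability at least $1-\delta$, the sets retained for $B(w)$ are $(1-\frac ce+\frac c{50n})$-good for it. The time per box is $\mathrm{poly}(n,2^d,1/c,\log(1/\delta))$.*

*Proof.* Let $A$ index the corners, and let every $P_a$ be the matroid polytope. Put
$$\ell_i(Y)=(1-c)\sum_{u\in Y}f_i(\{u\}),\qquad g_i=f_i-\ell_i,$$
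and extend $\ell_i$ linearly to $\mathbb R^n$. Each $g_i$ is nonnegative, monotone, and submodular. Subadditivity of $f_i$ gives $g_i(Y)\le cf_i(Y)$ for nonempty $Y$.

Let $\tau=1+\frac1{4n}$, $\alpha_\tau=1-e^{-\tau}$, and $\beta=1-c+c\alpha_\tau$. At a given state, set
$$\tilde v_a=\bar v+\frac\beta{c\alpha_\tau}(v_a-\bar v).$$
These vectors have mean $\bar v$. Since $|v_{a,i}-\bar v_i|\le c\bar v_i/8$ and $\beta/\alpha_\tau<8/5$, Lemma 3 applies to them and the $g_i$. The sampler returns unbiased estimates of $\Phi_a+\ell_{\bar v}$, together with the swap rounding $X$ of $x$. We check the two conditions in (3).

For the first, note that $\alpha_\tau\tilde v_{a,i}\le\frac65(1-e^{-5/4})\bar v_i\le\bar v_i$. For nonempty $Y$, this gives
$$\begin{aligned}\alpha_\tau\tilde v_{a,i}g_i(Y)+\bar v_i\ell_i(Y)&=\bar v_if_i(Y)-(\bar v_i-\alpha_\tau\tilde v_{a,i})g_i(Y)\\&\ge\big((1-c)\bar v_i+c\alpha_\tau\tilde v_{a,i}\big)f_i(Y)=\beta v_{a,i}f_i(Y).\end{aligned}$$
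Sum over $i$ and use (4). The first condition holds with $\beta_a=\beta\,\mathrm{OPT}(v_a)$, where $y_a^*$ is the indicator of a nonempty optimum for $v_a$.

For the second, every $t\ge0$ satisfies
$$1-e^{-\tau t}-t\le\frac{\tau-1-\ln\tau}{\tau}\le\frac1{32n^2}.$$
The partial derivatives of $F_{g_{\bar v}}$ lie in $[0,c\rho M]$. Hence $H_{g_{\bar v}}(\tau x)\le F_{g_{\bar v}}(x)+cM/(28n)$. By (5) and Fact 1, the second condition holds with $\Delta=cM/(28n)$.

Finally, $\beta-(1-c/e)=\frac ce(1-e^{-1/(4n)})\ge\frac c{13n}$. Apply Lemma 2 with $\lambda=c/(50n)$. The claim follows from $M\le\mathrm{OPT}(v_a)$ and $\frac1{13}-\frac1{28}-\frac1{50}>\frac1{50}$. $\square$

**Theorem 1.** *Let $\mathcal I$ be a matroid and let the objectives have curvature at most $c\in(0,1]$. For all $d\ge2$ and $k\ge1$, one can compute in time $\mathrm{poly}(n,d,k,\log(1/\delta))$ a family $\mathcal S\subseteq\mathcal I$ of at most $k$ sets such that, with probability at least $1-\delta$,*
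$$mrr(\mathcal S)\le\frac ce-\frac c{50n}+6\exp\Big(-\frac{c\,k^{1/(d-1)}}{300}\Big).$$

*Proof.* If $c\kappa\le300$, the bound exceeds $1$ and any feasible set suffices. Otherwise run BOX-RRM with the sampler of Lemma 4 and failure probability $\delta/k$ per box. In this case $1/c\le k$ and $2^d\le k$, so the running time is polynomial. Since $\ln\rho\ge c\ln(9/8)$,
$$5\rho^{-L}\le5\rho^{1-\kappa/33}\le6\exp(-c\kappa/300).$$
Lemma 1 completes the proof. $\square$

Next, let $\mathcal I$ consist of the independent sets of a matroid that also satisfy $p\ge1$ knapsack constraints $\operatorname{cost}_l(X)\le1$, with nonnegative additive costs. Different users may now need different expensive elements, and these cannot be mixed fractionally. We omit them in one quarter of the samples. In the remaining samples we collect their full value, and this surplus pays for the omission.

**Lemma 5.** *Let $\mathcal I$ be as above, let $\rho=21/20$, and let $\epsilon\in(0,1/8]$. There is a sampler for which, with probability at least $1-\delta$, the sets retained for $B(w)$ are $(1-1/e-5\epsilon)$-good for it. For fixed $p,d,\epsilon$, the time per box is polynomial in the input size and $\log(1/\delta)$.*

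*Proof.* Put $\alpha=1-1/e$, $\sigma=\epsilon^4/(16p^3)$, and $N=\lceil p/(\sigma\epsilon)\rceil$. For feasible $G$ with $|G|\le N$, define
$$C_l(G)=1-\operatorname{cost}_l(G),\qquad V_G=\{u\notin G:\operatorname{cost}_l(u)\le\sigma C_l(G)\text{ for all }l\}.$$
Let $P_G$ consist of the vectors $y\ge0$ supported on $V_G$ such that $\mathbf 1_G+y$ is in the matroid polytope and $\operatorname{cost}_l(y)\le C_l(G)$ for all $l$. Then $P_G\subseteq P_\emptyset$. The ellipsoid method optimizes linear functions over $P_G$ in polynomial time. Write $H^G_v$ for $H_g$ with $g=f_v(G\cup\cdot)$.

*Decomposition.* We claim that for every $v$ there are $G$ and $Y'$ with $\mathbf 1_{Y'}\in P_G$ and
$$f_v(G\cup Y')\ge(1-\epsilon)\mathrm{OPT}(v).\tag{7}$$
Order an optimum $Y$ greedily by marginal value. Let $G$ be its first $N$ elements, or all of $Y$ if $|Y|\le N$. Each remaining element has marginal value at most $\mathrm{OPT}(v)/N$ over $G$. At most $p/\sigma$ of them lie outside $V_G$. Thus $Y'=Y\cap V_G$ satisfies (7).

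*Rounding.* We claim that from $y\in P_G$ one can sample a feasible $X$ with
$$\mathbb E\,f_v(X)\ge(1-\epsilon)H_v^G(y)-\epsilon\,\mathrm{OPT}(v)\qquad\text{for all }v\ge0.\tag{8}$$
Swap-round $\mathbf 1_G+(1-\epsilon)y$ to a set $G\cup Z$ with $Z\subseteq V_G$. Return this set if it is feasible, and $\emptyset$ otherwise. Fact 1 and concavity along $y$ give $\mathbb E\,f_v(G\cup Z)\ge(1-\epsilon)H_v^G(y)$.

Let $W_l=\operatorname{cost}_l(Z)/C_l(G)$, with $0/0=0$. By Fact 1, $\mathbb EW_l\le1-\epsilon$ and $\operatorname{Var}W_l\le\sigma$. Hence $\mathbb EW_l^2\le1$, and Chebyshev's inequality bounds the probability of infeasibility by $p\sigma/\epsilon^2$.

Give each $u\in Z$ the size $\sum_l\operatorname{cost}_l(u)/C_l(G)\le p\sigma\le1/2$. Next-fit packing splits $Z$ into at most $K=1+2\sum_lW_l$ parts of size at most $1$. Each part is feasible together with $G$, so $f_v(G\cup Z)\le K\,\mathrm{OPT}(v)$. We have $(\mathbb EK^2)^{1/2}\le3p$. By Cauchy–Schwarz, the expected value lost through infeasibility is at most $(3p\sqrt{p\sigma}/\epsilon)\,\mathrm{OPT}(v)\le\epsilon\,\mathrm{OPT}(v)$. This proves (8).

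*The sampler.* Let $A$ consist of all pairs $a=(v_a,G_a)$ of a corner and a feasible set of size at most $N$, with $P_a=P_{G_a}$. At a given state, put $\tilde v_a=\bar v+4(v_a-\bar v)$, so that $|\tilde v_{a,i}-\bar v_i|\le\bar v_i/5$. We apply Lemma 3 with $\tau=1$ in two ways:

- Applied to the $f_i$, the whole state, and the vectors $\tilde v_a$, it gives functions $\Phi_a$.
- Applied to the functions $f_i(G_a\cup\cdot)$ with a single index, point $y_a$, and weight $\bar v$, it gives a function $\Phi_a'$.

Set
$$\Theta_a=\tfrac14\big(\Phi_a+\alpha f_{\tilde v_a}(G_a)\big)+\tfrac34\Phi_a'.$$
By (4), subadditivity, and $\frac14\tilde v_a+\frac34\bar v=v_a$,
$$\Theta_a(\mathbf 1_Y)\ge\alpha f_{v_a}(G_a\cup Y)\qquad\text{for all }Y.\tag{9}$$
By (5), $\Phi'_a(y_a)=H_{\bar v}^{G_a}(y_a)-f_{\bar v}(G_a)/e$. Since $\tilde v_a\le\frac65\bar v$ and $\frac\alpha4\cdot\frac65<\frac3{4e}$, another application of (5) gives
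$$\sum_a\mu_a\Theta_a(y_a)\le\tfrac14H_{\bar v}^\emptyset(x)+\tfrac34\sum_a\mu_aH_{\bar v}^{G_a}(y_a).\tag{10}$$

The sampler returns unbiased estimates of $(1-\epsilon)\Theta_a$. With probability $1/4$, it obtains $X$ by rounding $x\in P_\emptyset$. Otherwise it draws $a\sim\mu$ and rounds $y_a\in P_{G_a}$.

By (8) and (10), the second condition in (3) holds with $\Delta=2\epsilon\,\mathrm{OPT}(w)$. By (7) and (9), every corner $v$ has an index $a$ for which the first condition holds with $\beta_a=\alpha(1-\epsilon)^2\mathrm{OPT}(v)$. For the other indices take $y_a^*=0$ and $\beta_a=0$. Lemma 2 with $\lambda=\epsilon$ gives the factor $\alpha(1-\epsilon)^2-3\epsilon\ge\alpha-5\epsilon$. $\square$

**Theorem 2.** *Fix $p\ge1$, $d\ge2$, and $k\ge1$. Under a matroid and $p$ knapsack constraints, one can compute in time polynomial in the input size and $\log(1/\delta)$ a family $\mathcal S$ of at most $k$ feasible sets such that, with probability at least $1-\delta$,*
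$$mrr(\mathcal S)\le\frac1e+6\exp\Big(-\frac{k^{1/(d-1)}}{700}\Big).$$

*Proof.* The bound is trivial for $\kappa<33$. Otherwise run BOX-RRM with the sampler of Lemma 5 and $\epsilon=\frac18\exp(-\kappa/700)$, dividing the failure probability among the boxes and the oracle calls. Since $5\rho^{-L}\le\frac{21}4\exp(-\kappa/700)$, Lemma 1 gives the bound. $\square$

We now show that the exponent has the right order in $k$, $d$, and $c$.

**Theorem 3.** *Fix $d\ge2$, $k\ge1$, and a rational $c\in(0,1]$. Consider weighted coverage objectives of curvature at most $c$ under a cardinality constraint. Suppose that a polynomial-time algorithm returns at most $k$ feasible sets and, with probability at least $2/3$ on every instance, attains*
$$mrr(\mathcal S)\le\frac ce+\frac{c^2}{50\kappa}\exp(-40c\kappa).$$
*Then NP = RP. If the algorithm is deterministic, then P = NP.*

*Proof.* Put
$$D=d-1,\quad m=\lceil4\kappa\rceil,\quad b_t=e^{-4ct}\ (t\in[m]),\quad\theta=2\cosh(2c),\quad\zeta=\tfrac12c^2e^{-8cm},\quad\eta=\frac\zeta{18m}.$$
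For each *type* $j\in[m]^D$, define
$$z(j)=\Big(b_{j_1},\dots,b_{j_D},\,1-\frac1D\sum_{i=1}^Db_{j_i}^2\Big),\qquad w(j)=\Big(\frac{\theta b_{j_1}}D,\dots,\frac{\theta b_{j_D}}D,\,1\Big).\tag{11}$$
Since $\theta b_t\le2$, we have $\|w(j)\|_1\le3$ and $1\le\langle w(j),z(j)\rangle\le2$.

*The reduction.* Take an instance of Fact 3 with parameter $\eta$. The ground set consists of the pairs $(S,j)$, where $S$ is a set of that instance and $j$ is a type. The constraint is $|X|\le r$. With $\max\emptyset=0$, let
$$f_i(X)=\frac c{|U|}\sum_{\omega\in U}\max\{z_i(j):(S,j)\in X,\ \omega\in S\}+\frac{1-c}r\sum_{(S,j)\in X}z_i(j).\tag{12}$$
Writing each maximum as a sum over thresholds shows that $f_i$ is a weighted coverage function. The element $(S,j)$ has singleton value $z_i(j)/r$, and its marginal value is always at least $(1-c)z_i(j)/r$. So the curvature is at most $c$.

Run the algorithm and pad each returned set to $r$ elements, which cannot increase the MRR. For each returned $X$, each $i$, and each $t\in[0,1]$, form the family
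$$\mathcal T_{X,i,t}=\{S:(S,j)\in X\text{ for some }j\text{ with }z_i(j)>t\}.$$
There are only constantly many distinct such families. Extend each of them greedily to $r$ sets, and accept if some extension covers more than a fraction $1-1/e+\eta$ of $U$. A NO instance is never accepted. It remains to show that if a YES instance is rejected, then the MRR exceeds the stated bound.

*Bounding the returned sets.* In a YES instance, each greedy step multiplies the uncovered fraction by at most $1-1/r$. Rejection therefore implies that each family $\mathcal T$ above covers at most a fraction $1-e^{-|\mathcal T|/r}+3\eta$. Otherwise its extension would leave less than $1/e-3\eta/e<1/e-\eta$ uncovered.

Fix a returned $X$. Let $j'$ be the type of a uniformly random element of $X$, and let $\pi_i(t)=\Pr[z_i(j')>t]$. Since $|\mathcal T_{X,i,t}|\le r\pi_i(t)$,
$$f_i(X)\le\int_0^1\psi(\pi_i(t))\,dt+3\eta,\qquad\text{where }\psi(\pi)=c(1-e^{-\pi})+(1-c)\pi.$$
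The function $\psi$ is concave, and $\psi'(1)=1-c+c/e\ge e^{-c}$. Its tangents at $0$ and $1$ therefore give
$$\psi(\pi)\le\pi,\qquad\psi(\pi)\le1-c/e-e^{-c}(1-\pi).$$
Fix a type $j$. Use the first bound for $t\ge z_i(j)$ and the second for $t<z_i(j)$. With $\Psi(y)=\max\{y,e^{-c}y\}$, this yields
$$f_i(X)\le(1-c/e)z_i(j)+\mathbb E\,\Psi\big(z_i(j')-z_i(j)\big)+3\eta.$$
The function $\Psi$ is subadditive and positively homogeneous. Hence
$$f_{w(j)}(X)\le(1-c/e)\langle w(j),z(j)\rangle+\frac1D\sum_{i=1}^D\mathbb E\,\chi(b_{j_i},b_{j'_i})+9\eta,\tag{13}$$
where $\chi(b,b')=\theta b\,\Psi(b'-b)+\Psi(b^2-b'^2)$.

Clearly $\chi(b,b)=0$. For distinct values among $b_1,\dots,b_m$ there are two cases.

- If $b'\ge e^{4c}b$, then $b+b'\ge\theta e^{2c}b$, so
$$\chi(b,b')=(b'-b)\big(\theta b-e^{-c}(b+b')\big)\le-(b'-b)\,\theta b\,(e^c-1)\le-8c^2b^2.$$
- If $b'\le e^{-4c}b$, then $b+b'\le\theta e^{-2c}b$ and $b-b'\ge cb/2$. Since $\theta e^{-2c}\ge1$,
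$$\chi(b,b')=(b-b')\big(b+b'-\theta e^{-c}b\big)\le-(b-b')\,\theta e^{-2c}b\,(e^c-1)\le-\tfrac12c^2b^2.$$

In both cases $\chi(b,b')\le-\zeta$. Let $\operatorname{dist}_X(j)$ be the expected Hamming distance between $j$ and $j'$. The middle term of (13) is then at most $-\zeta\operatorname{dist}_X(j)/D$.

*Finding a poorly served type.* By Jensen's inequality,
$$\sum_{j\in[m]^D}m^{-\operatorname{dist}_X(j)}\le\Big(1+\frac{m-1}m\Big)^D<2^D.$$
A type with $\operatorname{dist}_X(j)\le D/m$ contributes at least $2^{-D}$ to this sum, so each $X$ has fewer than $4^D$ such types. Since $k4^D\le m^D$, some $j$ satisfies $\operatorname{dist}_X(j)>D/m$ for every returned $X$. For this $j$, inequality (13) gives
$$\max_{X\in\mathcal S}f_{w(j)}(X)<(1-c/e)\langle w(j),z(j)\rangle-\frac\zeta{2m}.$$
Giving type $j$ to all $r$ sets of a full cover produces a feasible set with objective vector $z(j)$. Thus $\mathrm{OPT}(w(j))\ge\langle w(j),z(j)\rangle$. Since this inner product is at most $2$ and $m\le5\kappa$,
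$$mrr(\mathcal S)>\frac ce+\frac\zeta{4m}\ge\frac ce+\frac{c^2}{40\kappa}\exp(-40c\kappa).$$

Finally, the constants $z_i(j)$ in (12) can be replaced by rationals with arbitrarily small relative error. This preserves the curvature bound and changes each $f_i$ by at most the same relative error. The gap between $1/40$ and $1/50$ absorbs the change. $\square$

The same construction shows that an approximation oracle alone cannot give an exponential rate.

**Theorem 4.** *Fix $d\ge2$ and $k\ge1$. There is a class of instances with weighted coverage objectives and a constraint closed under subsets that admits a polynomial-time $(1-1/e)$-approximation oracle, and on which, unless NP = RP, no polynomial-time algorithm guarantees with probability $2/3$ that*
$$mrr(\mathcal S)\le\frac1e+\frac1{16(d-1)}\,k^{-2/(d-1)}.$$

*Proof.* Use (11) and (12) with $c=1$, $\theta=2$, $m=\lfloor\kappa\rfloor+1$, $b_t=t/m$, and $\eta=1/(20Dm^2)$. Call a set feasible if it has at most $r$ elements, all of one type. Running the greedy algorithm on each type and keeping the best result is a $(1-1/e)$-approximation.

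Accept if some returned set covers more than a fraction $1-1/e+\eta$ of $U$. NO instances are never accepted. Suppose that a YES instance is rejected. Since $m^D>k$, some type $j$ is unused. For every $j'\ne j$,
$$\langle w(j),z(j)-z(j')\rangle=\frac1D\sum_i(b_{j_i}-b_{j'_i})^2\ge\frac1{Dm^2}.$$
A returned set of type $j'$ has objective vector at most $(1-1/e+\eta)z(j')$. As before, $\langle w(j),z(j)\rangle$ is at most $2$ and at most $\mathrm{OPT}(w(j))$. Using $m\le2\kappa$, we obtain
$$mrr(\mathcal S)\ge1-\Big(1-\frac1e+\eta\Big)\Big(1-\frac1{2Dm^2}\Big)>\frac1e+\frac1{4Dm^2}\ge\frac1e+\frac1{16D\kappa^2}.\qquad\square$$

We close with the cost of BOX-RRM. It makes $O(d\log d)$ oracle calls for normalization and processes at most $k/d$ boxes. For a matroid, each box takes $T=O(n^{12}4^dc^{-4}\log(2k/\delta))$ rounds. A round uses $O(nd)$ value queries, $2^d$ linear optimizations over the matroid, and one swap rounding. With knapsacks, the index set has size $2^dn^{O(p^4/\epsilon^5)}$, which is why Theorem 2 fixes $p$, $d$, and $k$.

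## Conclusion

For monotone submodular objectives under a matroid and a fixed number of knapsack constraints, the best efficiently attainable MRR is $1/e+\exp(-\Theta(k^{1/(d-1)}))$, unless NP = RP. The polynomial rate of HS-RRM remains optimal in $k$ for arbitrary constraints. Our results are theoretical: the constants and running times are large, the improvement requires large $k^{1/(d-1)}$, and we report no experiments. Finding a practical algorithm with the same rate remains open, as does determining the rate for non-monotone objectives under matroid constraints.
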